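# On linearization and the Aubin property of variational systems under stratified metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized equations with an arbitrary, possibly non-ample, parameterization and with nondegenerate constraints in polyhedral, Lorentz or Löwner cones. The graph of the normal-cone mapping has a canonical stratification, and we assume metric subregularity with respect to each of its skeleta. We prove that the graph of the solution map is then carried onto the graph of its linearization by a local homeomorphism whose strict derivative is the identity. Under this assumption we obtain the exact limiting coderivative and the exact Lipschitz modulus. We also obtain necessary and sufficient conditions for the Aubin property and for a single-valued Lipschitz localization. The assumption is verified by a first-order test for systems with a compact symmetry group. An example shows that ordinary metric subregularity cannot replace it.

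## 1. Introduction

Let $H:\mathbb R^l\times\mathbb R^n\to\mathbb R^n$ be continuously differentiable and let $\Gamma\subset\mathbb R^n$ be closed. We are concerned with the generalized equation
$$0\in M(p,x):=H(p,x)+\hat N_\Gamma(x) \tag{1}$$
and with its solution map $S(p)=\{x\mid 0\in M(p,x)\}$ near a reference pair $(\bar p,\bar x)\in\operatorname{gph}S$. The question is when $S$ has the Aubin property if $\nabla_pH(\bar p,\bar x)$ is not surjective.

In the surjective, or *ample*, case the theory rests on a linearization principle: $S$ is Lipschitz stable if and only if the linearized problem is [R80, DR01]. The Aubin property is then equivalent to strong regularity for polyhedral sets [DR96] and for convex $C^2$-cone reducible sets [MS25].

In the non-ample case linearization fails in general, and $S$ can have the Aubin property while splitting into several branches. Gfrerer and Outrata [GO16, GO17, GO] gave a sufficient condition in terms of directional limiting coderivatives, which improves on the standard calculus of [M06]. It is not necessary, because it relies on an upper estimate of the normal cone to $\operatorname{gph}S$. That cone can be computed exactly for affine polyhedral data [HO08]. The Aubin criterion [DQZ06] is exact for all data, but requires the derivatives of $S$ at all nearby solutions.

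We prove a linearization principle that does not need ampleness. It applies to nondegenerate constraints in polyhedral, Lorentz and Löwner cones. Its hypothesis, *stratified subregularity*, asks for the metric subregularity assumed in [GO17] also for the subsystems in which a given amount of strict complementarity is lost. The results are the following.

1. Under stratified subregularity, $\operatorname{gph}S$ is the image of the linearized graph under a bi-Lipschitz local change of variables with identity strict derivative. A converse holds as well (Theorem 1).
2. Under the same hypothesis there is an exact chain rule for limiting normal cones (Theorem 2). It yields the Lipschitz modulus of $S$ and an implicit function theorem with a converse (Theorem 5).
3. Suppose that $M$ is metrically subregular and that stratified subregularity holds in the critical directions where the Gfrerer–Outrata test fails. Then $S$ has the Aubin property *if and only if* all iterated linearizations of (1) are solvable (Theorem 4). If the test fails in no direction, this is their theorem for the sets considered here.
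4. For symmetric systems, stratified subregularity follows from a condition on first derivatives at the reference point (Theorem 3).

For smooth equations, Behling and Iusem [BI13] showed that an error bound makes the solution set a manifold. Theorem 1 is a counterpart for singular solution sets. Its proof uses chains of nearest points in successive skeleta, an idea borrowed from Mostowski's Lipschitz stratifications [Mo85], although our data are only $C^1$ and need not be transversal to the strata. For semidefinite programs the stratification is the one by inertia, used in [BDFL26] to study strong regularity along strata and Gauss–Newton methods.

Section 2 collects the tools, and Section 3 proves the linearization theorem. Section 4 contains the calculus rules. Section 5 presents the criterion and the examples.

## 2. Tools from variational analysis

We write $T_\Omega$, $\hat N_\Omega$ and $N_\Omega$ for the tangent, regular normal and limiting normal cones, $DS$ and $D^*S$ for the graphical derivative and the limiting coderivative, and $\operatorname{lip}S$ for the infimum of the Aubin constants [RW98]. The directional limiting normal cone $N_\Omega(\bar z;w)$ consists of the limits of regular normals at points $\bar z+t_kw_k$ with $t_k\searrow0$ and $w_k\to w$. It defines the directional coderivative as in [GO16].

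We use the following facts about locally closed sets.

- **(F1)** $d(v,T_\Omega(z))=\liminf_{s\searrow0}d(z+sv,\Omega)/s$.
- **(F2)** Let $z_k\to\bar z$ in $\Omega$, $\zeta_k\to\zeta$ and $\varepsilon_k\to0$. If $\langle\zeta_k,h\rangle\le\varepsilon_k\|h\|$ on $T_\Omega(z_k)$, then $\zeta\in N_\Omega(\bar z)$. Hence a local homeomorphism with identity strict derivative at $\bar z$ preserves the limiting normal cone there [M06, Theorems 1.6 and 1.17].
- **(F3)** $N_\Omega(\bar z)$ is the union of $\hat N_\Omega(\bar z)$ and the cones $N_\Omega(\bar z;w)$ with $0\ne w\in T_\Omega(\bar z)$. If $\Omega=G^{-1}(C)$, $G$ is $C^1$ and $G-C$ is metrically subregular at $(\bar z,0)$, then $N_\Omega(\bar z;w)\subset\nabla G(\bar z)^TN_C(G(\bar z);\nabla G(\bar z)w)$ [BGO19, Lemma 2.1 and Theorem 3.1].
- **(F4)** $S$ has the Aubin property if and only if $(q^*,0)\in N_{\operatorname{gph}S}(\bar p,\bar x)$ implies $q^*=0$. In that case $\operatorname{lip}S$ is the least $\ell$ such that $\|q^*\|\le\ell\|u^*\|$ for all $(q^*,u^*)$ in this cone [RW98, Theorem 9.40].

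### Conical sets

Cones need not be convex. For a closed cone $K$, the set $\operatorname{lin}K:=\{v\mid K+v=K\}$ is a subspace.

**Definition 1.** Let $C\subset\mathbb R^m$ be closed around $\bar y\in C$.

(i) A *chart* of $C$ at $\bar y$ is a local diffeomorphism $\varphi$ with $\varphi(\bar y)=0$ and $\nabla\varphi(\bar y)=I$, such that $y\in C\Leftrightarrow\varphi(y)\in T_C(\bar y)$ near $\bar y$.

(ii) A closed cone is a *model cone* if it has a $C^2$ chart at each of its points.

(iii) $C$ is *conical* at $\bar y$ if it has a $C^1$ chart at $\bar y$ and $T_C(\bar y)$ is a model cone.

(iv) With $\delta_C(y):=\dim\operatorname{lin}T_C(y)$, the *skeleta* of $C$ are the sets $C_j:=\{y\in C\mid\delta_C(y)\le j\}$.

A diffeomorphism that carries $C$ near $\bar y$ onto a closed cone near its vertex becomes a chart after a linear transformation. Diffeomorphisms preserve skeleta and conicality. Tangent cones of a model cone are again model cones, as one sees by transporting charts and using homogeneity.

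Let $K$ be a model cone and $E=\operatorname{lin}K$. For $y\in E$ we have $T_K(y)=K$, and for every $y\in K$ we have $\operatorname{lin}T_K(y)\supset E+\mathbb Ry$. Thus the lowest nonempty skeleton is $K_{\dim E}=E$. Applied in charts, this shows that $\delta_K$ is lower semicontinuous. So the $K_j$ are closed cones with $K_j+E=K_j$, and $K_m=K$.

### Assumptions

A *standard cone* is the image, under a linear isomorphism, of a finite product of convex polyhedral cones, Lorentz cones and Löwner (positive semidefinite) cones. In (1) we let $\Gamma=g^{-1}(D)$ with $g:\mathbb R^n\to\mathbb R^s$ of class $C^2$. We use the assumptions of [GO17], specialized to standard cones.

- **(A1)** Near $g(\bar x)$ one has $D=h^{-1}(\Theta)$, where $\Theta$ is a standard cone, $h$ is $C^2$ and $\nabla h(g(\bar x))$ is surjective.
- **(A2)** $\operatorname{rge}\nabla g(\bar x)+\ker\nabla h(g(\bar x))=\mathbb R^s$.

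**Proposition 1.** *If $\Theta$ is a standard cone, then $\operatorname{gph}N_\Theta$ is a model cone. Under (A1) and (A2), $\operatorname{gph}\hat N_\Gamma$ is conical at each of its points $(\bar x,\bar x^*)$.*

*Proof.* Near any of its points, a standard cone is $C^\infty$-diffeomorphic to a standard cone near the vertex. These are the usual reductions [BS00]. A polyhedral cone is a translate of its tangent cone. A Lorentz cone becomes a half-space at a nonzero boundary point. For a Löwner cone at $\operatorname{diag}(\Lambda,0)$ with $\Lambda\succ0$, use
$$X\mapsto(X_{11}-\Lambda,\ X_{12},\ X_{22}-X_{21}X_{11}^{-1}X_{12}).$$

A diffeomorphism $\phi$ between two sets lifts to the diffeomorphism $(x,\mu)\mapsto(\phi(x),\nabla\phi(x)^{-T}\mu)$ between the graphs of their regular normal-cone mappings. Hence $\operatorname{gph}N_\Theta$ near a given point is diffeomorphic to $\operatorname{gph}N_{\Theta_1}$ near some $(0,\mu_1)$, with $\Theta_1$ standard. Exchanging the components gives $\operatorname{gph}N_{\Theta_1^\circ}$ near $(\mu_1,0)$. The polar $\Theta_1^\circ$ is standard, so a second reduction gives the cone $\operatorname{gph}N_{\Theta_2}$ near $(0,0)$. This proves the first assertion.

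By (A1) and (A2), $\nabla(h\circ g)(\bar x)$ is surjective. So $h\circ g$ can be completed to a $C^2$ diffeomorphism that carries $\Gamma$ locally onto the product of $\Theta$ and a Euclidean space. Its lift is $C^1$, which proves the second assertion. ∎

### Stratified subregularity

Consider a general system
$$G(z)\in C, \tag{2}$$
where $G:\mathbb R^\nu\to\mathbb R^m$ is $C^1$ and $C$ is conical at $G(\bar z)$. Throughout we put
$$A=\nabla G(\bar z),\quad K=T_C(G(\bar z)),\quad Z=G^{-1}(C),\quad L=A^{-1}(K),$$
$$Z_j=G^{-1}(C_j),\qquad L_j=A^{-1}(K_j).$$

**Definition 2.** System (2) is *stratified subregular at $\bar z$ in direction $\bar w$* if there is $\kappa>0$ such that
$$d(z,Z_j)\le\kappa\,d(G(z),C_j)\qquad\text{for all }j\ge\dim\operatorname{lin}K, \tag{3}$$
whenever $z=\bar z+tw$ with $t>0$ small and $w$ near $\bar w$. For $\bar w=0$, that is, if (3) holds for all $z$ near $\bar z$, we call (2) *stratified subregular at $\bar z$*.

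For (1) we take
$$z=(p,x),\qquad G(z)=(x,-H(p,x)),\qquad C=\operatorname{gph}\hat N_\Gamma, \tag{4}$$
so that $Z=\operatorname{gph}S$. Since $H$ is locally Lipschitz, inequality (3) for $j=m$ is equivalent to the metric subregularity of $M$. If $\Gamma$ is given by inequalities with linearly independent active gradients, then $Z_{n-i}$ consists of the solutions with at least $i$ weakly active constraints.

**Remark 1.** Stratified subregularity holds in the two classical situations.

(a) It holds if $\operatorname{rge}A+\operatorname{lin}K=\mathbb R^m$, and in particular for ample parameterizations. Indeed, in a chart $G$ is then a submersion modulo $\operatorname{lin}K$.

(b) If $\Gamma$ is a convex polyhedron, then each $C_j$ is a finite union of polyhedra $P$. Thus (3) holds whenever each system $G(z)\in P$ has a local error bound. This is so if $H$ is affine, or if these systems satisfy the constant rank qualification [J84].

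Take $z=\bar z+tw$ in (3), divide by $t$ and let $t\searrow0$. Since $T_{Z_j}(\bar z)\subset L_j$, we obtain
$$d(w,L_j)\le d(w,T_{Z_j}(\bar z))\le\kappa\,d(Aw,K_j) \tag{5}$$
for all $w$ near $\bar w$ and their positive multiples. If $\bar w=0$, then (5) holds for all $w$, and $T_{Z_j}(\bar z)=L_j$. This argument applies to each $j$ separately.

## 3. A general linearization theorem

**Theorem 1.** *Let $G$ be $C^1$ and let $C$ be conical at $G(\bar z)$. The following statements are equivalent.*

*(i) System (2) is stratified subregular at $\bar z$.*

*(ii) The linearized system $Aw\in K$ is stratified subregular at $0$, and there is a homeomorphism $\Psi$ from a neighborhood of $\bar z$ onto a neighborhood of $0=\Psi(\bar z)$ such that*
$$\Psi(z)-\Psi(z')=z-z'+o(\|z-z'\|)\quad\text{as }z,z'\to\bar z,$$
*and $z\in Z_j\Leftrightarrow\Psi(z)\in L_j$ for all $j$. In particular, $\Psi$ carries $Z$ locally onto $L$.*

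After a translation and composition with a chart, we may assume that $\bar z=0$, $G(0)=0$ and $C=K$.

In this section we work with sequences and suppress their index. The relation $\alpha=o(\beta)$ means that $\|\alpha_k\|\le\varepsilon_k\beta_k$ for large $k$, with $\varepsilon_k\to0$, and $O(\beta)$ is understood likewise. In proving such relations we may pass to subsequences.

The first lemma says that $K$ looks the same from two points, at all small scales, if these points are reached by nearly equal steps through the skeleta.

**Lemma 1.** *Let $K$ be a model cone, $u\in K$ and $a:=\delta_K(u)\le b\le j$. Let $y^i,\tilde y^i\in K_i$, $a\le i\le b$, be sequences converging to $u$ such that, for $a<i\le b$,*
$$\|y^i-y^{i-1}\|=O\big(d(y^i,K_{i-1})\big),\qquad \tilde y^i-\tilde y^{i-1}=y^i-y^{i-1}+o(\|y^i-y^{i-1}\|). \tag{6}$$
*Then, for every sequence $v\to0$,*
$$d(\tilde y^b+v,K_j)=d(y^b+v,K_j)+o(\|v\|).$$

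*Proof.* We use induction on $b-a$, for all model cones at once.

A chart $\varphi$ at $u$ satisfies $\varphi(y)-\varphi(y')=y-y'+o(\|y-y'\|)$ as $y,y'\to u$. It therefore changes the distances to the skeleta of index at least $a$ by factors $1+o(1)$. Both distances in the conclusion are at most $\|v\|$. So the hypotheses and the conclusion are unaffected by applying $\varphi$, and we may assume $u=0$ and $K_a=\operatorname{lin}K$.

Translations by $K_a$ preserve all skeleta. Subtracting $y^a$ from the first family and $\tilde y^a$ from the second, we may assume $y^a=\tilde y^a=0$. This settles the case $a=b$.

For $a<b$ let $t=\max_i\|y^i-y^{i-1}\|$. If $t=0$, then $y^b=\tilde y^b$. Otherwise we may assume that $y^i/t\to u^i$, and then also $\tilde y^i/t\to u^i$. Let $a'>a$ be the largest index with $u^{a'}\ne u^{a'-1}$. By (6), the point $u':=u^{a'}=\dots=u^b$ has positive distance from $K_{a'-1}$. Hence $\delta_K(u')=a'$.

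If $v/t\to0$, apply the induction hypothesis at $u'$ to $y^i/t$ and $\tilde y^i/t$ for $a'\le i\le b$, and to $v/t$. If instead $t=O(\|v\|)$, the conclusion follows from $y^b-\tilde y^b=o(t)$. Along a subsequence one of these cases occurs. ∎

Suppose now that (2) is stratified subregular in a direction $\bar w\in L$. Put $a=\delta_K(A\bar w)$ and fix a sequence $t\searrow0$.

A *chain* is a family of sequences $z^i\in Z_i$, $a\le i\le b$, such that $z^i/t\to\bar w$ and $z^{i-1}$ is a nearest point to $z^i$ in $Z_{i-1}$. By (3) we have $d(t\bar w,Z_a)=o(t)$, so every $z^b\in Z_b$ with $z^b/t\to\bar w$ is the end of a chain. A family $w^i\in L_i$ is *parallel* to the chain if $w^i/t\to\bar w$ and
$$w^i-w^{i-1}=z^i-z^{i-1}+o(\|z^i-z^{i-1}\|)\qquad(a<i\le b).$$

**Lemma 2.** *For a chain and a parallel family, for $j\ge b$ and for $v=o(t)$,*
$$d(z^b+v,Z_j)=o(\|v\|)\iff d(w^b+v,L_j)=o(\|v\|).$$

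*Proof.* With $s_i=\|z^i-z^{i-1}\|$, inequality (3) gives
$$s_i\le\kappa\,d(G(z^i),K_{i-1})\le\kappa\|G(z^i)-G(z^{i-1})\|=O(s_i).$$
Moreover, $G(z^i)-G(z^{i-1})=A(w^i-w^{i-1})+o(s_i)$. Thus $y^i=G(z^i)/t$ and $\tilde y^i=Aw^i/t$ satisfy (6) with $u=A\bar w$. Lemma 1, applied to $Av/t$, yields
$$d(G(z^b+v),K_j)=d(A(w^b+v),K_j)+o(\|v\|).$$
By (3), (5) and Lipschitz continuity, these two distances are within constant factors of $d(z^b+v,Z_j)$ and $d(w^b+v,L_j)$, respectively. ∎

If $\bar w=0$, the sequence $t$ imposes no restriction, because any finitely many null sequences are $o(t)$ for a suitable $t$.

The next lemma bounds the curvature of a stratum by the reciprocal of the distance to the lower skeleton.

**Lemma 3.** *Let $K$ be a model cone and $j>\dim\operatorname{lin}K$. There is $c$ such that, for all $y,y',y''\in K_j$,*
$$d(y,K_{j-1})\;d(y'-y'',T_{K_j}(y))\le c\,\|y'-y''\|\big(\|y'-y\|+\|y''-y\|\big). \tag{7}$$
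*If (5) holds for all $w$ and all skeleta, then (7) also holds, with another constant, for $L_j,L_{j-1}$ in place of $K_j,K_{j-1}$.*

*Proof.* Fix $j$ and use downward induction on $\dim\operatorname{lin}K$. Suppose that (7) fails along sequences with $c\to\infty$. Then $y\notin K_{j-1}$. After translation and scaling, $y\perp\operatorname{lin}K$, $\|y\|=1$ and $y\to u$. The left side of (7) is at most $\|y'-y''\|$, so $y',y''\to u$ as well.

Let $\varphi$ be a $C^2$ chart at $u$, put $K'=T_K(u)$, and let $R=\|y'-y''\|(\|y'-y\|+\|y''-y\|)$. Then
$$\varphi(y')-\varphi(y'')=\nabla\varphi(y)(y'-y'')+O(R),\qquad\nabla\varphi(y)T_{K_j}(y)=T_{K'_j}(\varphi(y)).$$
If $\delta_K(u)=j$, then $K'_j$ is a subspace, and the left side of (7) is $O(R)$. If $\delta_K(u)<j$, the same follows from the induction hypothesis for $K'$, whose lineality space has larger dimension than that of $K$. Both cases give a contradiction.

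For the last assertion, (F1) and (5) give $d(v,T_{L_j}(w))\le\kappa\,d(Av,T_{K_j}(Aw))$. Combine this with (7) and with (5) for $j-1$. ∎

Call a map $\psi$, defined on a set containing $0$, *flat* if $\psi(0)=0$ and $\psi(z)-\psi(z')=o(\|z-z'\|)$ as $z,z'\to0$ in that set.

**Lemma 4.** *A flat map $\psi:\Omega\to\mathbb R^\nu$, $\Omega\subset\mathbb R^\nu$, agrees near $0$ with a flat map $\tilde\psi$ on $\mathbb R^\nu$. The map $I+\tilde\psi$ is a homeomorphism between neighborhoods of $0$, and its inverse differs from $I$ by a flat map.*

*Proof.* The Lipschitz constants $\lambda_k$ of $\psi$ on $\Omega\cap2^{1-k}\mathbb B$ tend to zero. For large $k$, let $\psi_k$ be a Kirszbraun extension of this restriction. The functions $\theta_k(z)=\max\{0,1-|k+\log_2\|z\||\}$ form a partition of unity on $\mathbb R^\nu\setminus\{0\}$. Each $\theta_k\psi_k$ has Lipschitz constant $O(\lambda_k)$, and at most two of these maps are nonzero at any point. So $\tilde\psi=\sum_{k\ge k_0}\theta_k\psi_k$ is the required extension. The rest follows from the contraction principle. ∎

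*Proof of Theorem 1.* (i)⇒(ii). The linearized system is stratified subregular by (5). Put $a=\dim\operatorname{lin}K$. For $j=a,\dots,m$ we construct $\Psi_j$ such that $\Psi_j-I$ is flat on $\mathbb R^\nu$ and $\Psi_j$ carries $Z_i$ onto $L_i$ near $0$ for all $i\le j$. Then $\Psi=\Psi_m$ has the required properties.

Start with $\Psi_{a-1}=I$. Given $\Psi_{j-1}$, define
$$\pi(z):=\text{a nearest point to }\Psi_{j-1}(z)\text{ in }L_j\qquad(z\in Z_j).$$
Near $0$ we have $\pi=\Psi_{j-1}$ on $Z_{j-1}$.

*Step 1: for all sequences $z\to0$ in $Z_j$ and $v\to0$,*
$$d(z+v,Z_j)=o(\|v\|)\iff d(\pi(z)+v,L_j)=o(\|v\|). \tag{8}$$

For $j=a$ this is Lemma 2 with $b=a$. For $j>a$, take a chain ending in $z^j=z$ and put $\rho=\|z-z^{j-1}\|=d(z,Z_{j-1})$. The points $w^i=\Psi_{j-1}(z^i)$, $i<j$, form a parallel family. Lemma 2 with $b=j-1$ gives $d(w^{j-1}+z-z^{j-1},L_j)=o(\rho)$. Hence
$$\Psi_{j-1}(z)-\pi(z)=o(\rho),\qquad d(\pi(z),L_{j-1})=(1+o(1))\rho. \tag{9}$$
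The second relation holds because $\Psi_{j-1}$ carries $Z_{j-1}$ onto $L_{j-1}$. By the first relation, $w^j=\pi(z)$ extends the parallel family. Lemma 2 with $b=j$ now gives (8).

*Step 2: $\pi-I$ is flat on $Z_j$.*

Let $z,z'\to0$ in $Z_j$ and $s=\|z'-z\|$. If $j=a$, then $\pi$ is the projection onto the subspace $L_a$. Since $G(z')-G(z)\in K_a$, we have
$$d(z'-z,L_a)\le\kappa\,d(A(z'-z),K_a)=o(s),$$
which is the claim.

Let $j>a$. Put $w=\pi(z)$, $w'=\pi(z')$ and $\eta=\Psi_{j-1}(z)-w$. By (8) there is $w''\in L_j$ with $w''=w+z'-z+o(s)$. Thus $\Psi_{j-1}(z')-w''=\eta+r$ with $r=o(s)$.

Set $e=w'-w''$. Since $w'$ is a nearest point, $\|\eta+r-e\|\le\|\eta+r\|$, that is,
$$\|e\|^2\le2\langle\eta,e\rangle+2\langle r,e\rangle.$$
We have $\eta\in\hat N_{L_j}(w)$, and $\|\eta\|=o(d(w,L_{j-1}))$ by (9). Lemma 3 therefore gives
$$\langle\eta,e\rangle\le\|\eta\|\,d(e,T_{L_j}(w))\le o(1)\,\|e\|\,(\|e\|+s).$$
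It follows that $e=o(s)$, and so $w'-w=z'-z+o(s)$.

By Lemma 4, $\pi$ extends near $0$ to a local homeomorphism $\Psi_j$ with $\Psi_j-I$ flat. It maps $Z_j$ into $L_j$ and agrees with $\Psi_{j-1}$ on $Z_{j-1}$.

*Step 3: $\Psi_j$ carries $Z_j$ onto $L_j$ near $0$.*

Otherwise there is a sequence $w'\to0$ in $L_j$ outside the locally closed set $\Psi_j(Z_j)$. Let $\pi(z)$ be a nearest point to $w'$ in that set, and put $v=w'-\pi(z)\ne0$. By (8) there is $z'\in Z_j$ with $z'=z+v+o(\|v\|)$. Step 2 gives $\pi(z')=w'+o(\|v\|)$, which contradicts the choice of $\pi(z)$.

(ii)⇒(i). Fix $j\ge a$, let $z\to0$ and put $w=\Psi(z)$. Let $w^j$ be a nearest point to $w$ in $L_j$, and let $w^{i-1}$ be a nearest point to $w^i$ in $L_{i-1}$ for $a<i\le j$. The map $G\circ\Psi^{-1}$ has strict derivative $A$ at $0$. As in Lemma 2, the error bounds of the linearized system imply that $y^i=Aw^i$ and $\tilde y^i=G(\Psi^{-1}(w^i))$ satisfy (6).

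With $v=w-w^j$, Lemma 1 gives
$$d(G(z),K_j)=d(Aw,K_j)+o(\|v\|)\ge(\kappa^{-1}-o(1))\|v\|.$$
On the other hand, $d(z,Z_j)\le(1+o(1))\|v\|$. This proves (3). ∎

## 4. New calculus rules

### An exact chain rule

Let $\mathcal K(K)$ be the smallest family of cones that contains $K$ and satisfies
$$K'\in\mathcal K(K),\quad Aw\in K'\quad\Longrightarrow\quad T_{K'}(Aw)\in\mathcal K(K).$$
We call the systems $Aw\in K'$ with $K'\in\mathcal K(K)$ the *iterated linearizations* of (2). They depend only on $A$ and $K$. Each step that changes the cone increases the dimension of its lineality space, so the iteration has finite depth.

**Theorem 2.** *Let $G$ be $C^1$ and let $C$ be conical at $G(\bar z)$.*

*(i) If (2) is stratified subregular at $\bar z$, then*
$$N_Z(\bar z)=N_L(0)=\bigcup_{K'\in\mathcal K(K)}(A^{-1}K')^\circ. \tag{10}$$

*(ii) If (2) is stratified subregular at $\bar z$ in a direction $\bar w\in L$, then*
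$$N_Z(\bar z;\bar w)\subset N_L(\bar w)=\bigcup_{K'\in\mathcal K(T_K(A\bar w))}(A^{-1}K')^\circ.$$

*Proof.* (i) The first equality follows from Theorem 1 and (F2).

For the second we use downward induction on $\dim\operatorname{lin}K$. The cone $L$ is invariant under translations by $W=A^{-1}(\operatorname{lin}K)$. Hence every regular normal to $L$ occurs either at $0$ or at a unit vector orthogonal to $W$. By compactness and homogeneity,
$$N_L(0)=L^\circ\cup\bigcup_{w\in L\setminus W}N_L(w).$$
By (5), the linearized system is stratified subregular at each $w\in L$. For $w\notin W$, the cone $T_K(Aw)$ has a larger lineality space than $K$. The induction hypothesis, applied to the linearized system at $w$, gives (10).

(ii) By (5), part (i) applies to the linearized system at $\bar w$. This gives the equality.

For the inclusion we use the normalization of Section 3. Let $\zeta_k\in\hat N_Z(z_k)$ with $\zeta_k\to\zeta$ and $z_k/t_k\to\bar w$. Take a chain ending in $z^m=z$. Put $w^a=t\bar w$, and successively let $w^i$ be a nearest point in $L_i$ to $w^{i-1}+z^i-z^{i-1}$. By Lemma 2 and induction on $i$, this family is parallel to the chain.

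Let $h_k\in T_L(w^m_k)$ be arbitrary unit vectors. Choose $v_k\ne0$ with $w_k^m+v_k\in L$ and $v_k/\|v_k\|-h_k\to0$. Take $v_k$ so small that $v_k=o(t_k)$ and
$$\langle\zeta_k,z'-z_k\rangle\le\|z'-z_k\|/k\quad\text{for all }z'\in Z\text{ with }\|z'-z_k\|\le2\|v_k\|.$$
Lemma 2 provides $z'_k\in Z$ with $z'_k-z_k=v_k+o(\|v_k\|)$. Hence $\limsup_k\langle\zeta_k,h_k\rangle\le0$. Since $T_L(w_k^m)=T_L(w_k^m/t_k)$ and $w^m_k/t_k\to\bar w$, (F2) gives $\zeta\in N_L(\bar w)$. ∎

### Stratified subregularity from symmetry

Parameters that preserve a nontrivial symmetry of a model are a natural source of non-ampleness. We show that such a symmetry can also enforce (3). The proof applies the equivariant Lyapunov–Schmidt reduction [GSS88] at successive scales.

Let a compact Lie group $\mathcal G$ act orthogonally on $\mathbb R^\nu$ and $\mathbb R^m$, with
$$\gamma\bar z=\bar z,\qquad\gamma C=C,\qquad G(\gamma z)=\gamma G(z)\qquad(\gamma\in\mathcal G). \tag{11}$$
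Starting from $(\mathbb R^\nu,\mathcal G,K)$, we generate triples $(V,\mathcal G',K')$ as follows. For a given triple put
$$W=V\cap A^{-1}(\operatorname{lin}K'),\qquad\mathcal G'_W=\{\gamma\in\mathcal G'\mid\gamma w=w\text{ for all }w\in W\}.$$
Each $w\in V$ with $Aw\in K'\setminus\operatorname{lin}K'$ defines the *successor*
$$\big(V\cap O_w^\perp,\ \{\gamma\in\mathcal G'_W\mid\gamma w=w\},\ T_{K'}(Aw)\big),$$
where $O_w$ is the tangent space at $w$ to the orbit $\mathcal G'_Ww$. In every triple, $\mathcal G'$ leaves $V$ and $K'$ invariant. For finite groups one always has $V=\mathbb R^\nu$.

**Theorem 3.** *Let $G$ be $C^1$, let $C$ be conical at $G(\bar z)$, and let (11) hold. Assume that for every triple*
$$\text{no nonzero vector in }(AV+\operatorname{lin}K')^\perp\text{ is fixed by }\mathcal G'_W. \tag{12}$$
*The initial triple may be exempted if its space $W$ is $\{0\}$. Then (2) is stratified subregular at $\bar z$.*

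*Proof.* Translate so that $\bar z=0$ and $G(0)=0$. An *approximation* of a triple consists of $C^1$ maps $G_k:V\to\mathbb R^m$ and $\varphi_k:\mathbb R^m\to\mathbb R^m$, defined on fixed balls about the origins, with these properties:

- $G_k$ is $\mathcal G'$-equivariant, and the sets $C^k_j:=\varphi_k^{-1}(K'_j)$ are $\mathcal G'$-invariant.
- Whenever $z_k\to0$ and $y_k\to0$, one has $G_k(z_k)\to0$, $\nabla G_k(z_k)\to A|_V$, $\varphi_k(y_k)\to0$ and $\nabla\varphi_k(y_k)\to I$.

We claim that, for $z_k\to0$ in $V$ and $j\ge\dim\operatorname{lin}K'$,
$$d(z_k,G_k^{-1}(C_j^k))=O(r_k),\qquad r_k:=d(G_k(z_k),C^k_j). \tag{13}$$
For the initial triple we claim this only for the constant approximation given by $G$ and a chart of $C$. That case is the theorem. We use downward induction on the dimension of $E=\operatorname{lin}K'$.

*The lowest skeleton.* For large $k$, the set $\Sigma_k=\varphi_k^{-1}(E)$ is, on a fixed neighborhood of $0$, the graph of a $C^1$ map $\sigma_k:E\to E^\perp$. This map is equivariant, and its values and derivatives tend to zero along null sequences. With $P$ the orthogonal projection onto $E$, put
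$$f_k=(I-P)G_k-\sigma_k\circ PG_k.$$
Then $f_k$ is equivariant and vanishes, near $0$, exactly on $G_k^{-1}(\Sigma_k)$. Along null sequences $f_k\to0$, and $\nabla f_k$ tends to $(I-P)A|_V$, whose kernel is $W$.

Let $V_0\supset W$ and $Y_0$ be the spaces of $\mathcal G'_W$-fixed vectors in $V$ and in $E^\perp$. By equivariance, $f_k$ and $(I-P)A$ map $V_0$ into $Y_0$. If $\eta\in Y_0$ is orthogonal to $AV_0$, then the projection of $A^T\eta$ onto $V$ is fixed and orthogonal to $V_0$, so it vanishes. By (12), $\eta=0$. Thus $(I-P)A$ is an isomorphism from $V_0\cap W^\perp$ onto $Y_0$.

The inverse function theorem now gives $z'_k\in V_0$ with
$$f_k(z'_k)=0,\qquad z'_k\to0,\qquad z_k-z'_k\perp W.$$
In the exempted case, $z'_k=0$ has these properties.

*Passage to a successor.* Suppose that along a subsequence the left side of (13) is positive and $r_k$ is of smaller order. The left side is at most $t_k:=\|z_k-z'_k\|$, so $r_k=o(t_k)$. We may assume that $w_k:=(z_k-z_k')/t_k\to w$. Since $w\in V$ is a unit vector orthogonal to $W$, we have $Aw\notin E$. Moreover,
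$$\varphi_k(G_k(z_k))-\varphi_k(G_k(z'_k))=t_k(Aw+o(1)),\qquad\varphi_k(G_k(z'_k))\in E.$$
Hence $Aw\in K'_j\setminus E$, and $w$ defines a successor.

Choose $\gamma_k\in\mathcal G'_W$ minimizing $\|\gamma w_k-w\|$, and replace $z_k$ by $\gamma_kz_k$. This changes neither $z'_k$ nor the distances in (13). We still have $w_k\to w$, and minimality gives $w_k-w\perp O_w$.

With $\chi$ a chart of $K'$ at $Aw$ and $y_k=G_k(z'_k)$, define
$$\tilde G_k(v)=\frac{G_k(z'_k+t_k(w+v))-y_k}{t_k}-Aw,\qquad \tilde\varphi_k(y)=\chi\Big(\frac{\varphi_k(y_k+t_k(Aw+y))-\varphi_k(y_k)}{t_k}\Big).$$
Near $0$, the associated sets are $(C^k_i-y_k)/t_k-Aw$. The group of the successor fixes $z'_k$, $y_k$, $w$ and $Aw$. So $(\tilde G_k,\tilde\varphi_k)$ is an approximation of the successor. Apply the induction hypothesis at the points $w_k-w$ and multiply by $t_k$. The result is (13), a contradiction. ∎

## 5. The new criterion

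We return to (1), written as in (4). The cone $K$ is the tangent cone to $\operatorname{gph}\hat N_\Gamma$ at $G(\bar z)$, which is computed in terms of $g$ and $D$ in [GO17, Theorem 2]. With all derivatives of $H$ taken at $(\bar p,\bar x)$, the iterated linearizations are the variational systems
$$A(q,u)=\big(u,\,-\nabla_pH\,q-\nabla_xH\,u\big)\in K',\qquad K'\in\mathcal K(K). \tag{14}$$
Let $S_{K'}(q)$ be the set of solutions $u$ of (14). We call $K'$ *solvable* if $S_{K'}(q)\ne\emptyset$ for every $q\in\mathbb R^l$.

A nonzero critical direction $w\in L$ is *singular* if it violates the implication of Gfrerer and Outrata,
$$0\in\nabla_xH^Tv^*+D^*\hat N_\Gamma(G(\bar z);Aw)(v^*)\quad\Longrightarrow\quad\nabla_pH^Tv^*=0.$$
Equivalently, $A^TN_C(G(\bar z);Aw)$ contains a vector $(q^*,0)$ with $q^*\ne0$.

**Theorem 4.** *Let (A1) and (A2) hold, and let $M$ be metrically subregular at $(\bar p,\bar x,0)$. Assume that (1) is stratified subregular at $(\bar p,\bar x)$ in every singular direction. The following statements are equivalent.*

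*(i) $S$ has the Aubin property around $(\bar p,\bar x)$.*

*(ii) Every $K'\in\mathcal K(K)$ is solvable.*

*(iii) $K$ is solvable, and so is every $K'\in\mathcal K(T_K(Aw))$ for every singular direction $w$.*

*Proof.* (i)⇒(ii). By (5) for $j=m$, we have $DS(\bar p,\bar x)=S_K$, and the linearized system has a global error bound. Repeating this argument shows that each $S_{K'}$ arises from $S$ by finitely many graphical differentiations.

It is immediate from the definitions that a graphical derivative of a map with Aubin constant $\ell$ is globally Lipschitz with constant $\ell$. Since $0\in S_{K'}(0)$, we get
$$d(0,S_{K'}(q))\le\ell\|q\|\quad\text{for all }q. \tag{15}$$

(ii)⇒(iii) is trivial.

(iii)⇒(i). If $K'$ is solvable, then $(q^*,0)\in(A^{-1}K')^\circ$ implies $q^*=0$. Let $(q^*,0)\in N_{\operatorname{gph}S}(\bar p,\bar x)$. By (F3) there are three cases.

- It is a regular normal. Then it lies in $(A^{-1}K)^\circ$, so $q^*=0$.
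- It is a limiting normal in a nonsingular direction. Then $q^*=0$ by the estimate in (F3).
- It is a limiting normal in a singular direction. Then $q^*=0$ by Theorem 2(ii).

Now (F4) gives (i). ∎

If there are no singular directions, the implication (iii)⇒(i) is [GO17, Theorem 5] for the present class of sets.

**Theorem 5.** *Let (A1) and (A2) hold, and let (1) be stratified subregular at $(\bar p,\bar x)$. Then $DS(\bar p,\bar x)=S_K$ and*
$$D^*S(\bar p,\bar x)(u^*)=\bigcup_{K'\in\mathcal K(K)}\big\{q^*\mid\langle q^*,q\rangle\le\langle u^*,u\rangle\text{ for all }(q,u)\in\operatorname{gph}S_{K'}\big\},$$
$$\operatorname{lip}S(\bar p,\bar x)=\operatorname{lip}S_K(0,0)=\sup_{K'\in\mathcal K(K)}\ \sup_{\|q\|\le1}d(0,S_{K'}(q))\in[0,\infty].$$
*Moreover, $S$ has a single-valued Lipschitz localization around $(\bar p,\bar x)$ if and only if $S_K$ is single-valued and Lipschitz on $\mathbb R^l$.*

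*Proof.* The derivative formula follows from (5), and the coderivative formula is (10). By (10) and (F4), the two moduli agree. By (15), they are at least the displayed supremum.

Suppose that this supremum is a finite number $\ell$, and let $(q^*,u^*)\in(A^{-1}K')^\circ$. Choose $u\in S_{K'}(q^*)$ with $\|u\|\le\ell\|q^*\|$. Then
$$\|q^*\|^2\le-\langle u^*,u\rangle\le\ell\|q^*\|\|u^*\|,$$
and (F4) gives the reverse inequality.

A map has a single-valued Lipschitz localization exactly when it has the Aubin property and, for some $\ell'$, all pairs of nearby points of its graph satisfy $\|x-x'\|\le\ell'\|p-p'\|$. The map $\Psi$ of Theorem 1 and its inverse preserve this inequality, up to an increase of $\ell'$. For the positively homogeneous map $S_K$, the local property is global. ∎

**Remark 2.** Let $D$ be a convex polyhedron. Write $\mathcal L$ for the Lagrangian and $\mathcal C$ for the critical cone of $\Gamma$. By [GO17], the first linearization is
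$$\xi:=-\nabla_pH\,q-\nabla_x\mathcal L\,u\in N_{\mathcal C}(u).$$
Here one step of the iteration suffices, since $T_{T_K(Aw)}(Aw')=T_K(A(w+sw'))$ for small $s>0$. Condition (ii) of Theorem 4 then asks that this system be solvable for all parameters when $\mathcal C$ is replaced by each of the finitely many cones $T_{\mathcal C}(u)\cap[\xi]^\perp$ occurring at its solutions.

**Remark 3.** The proofs use (A1) and (A2) only through the conicality of $C$. They apply to every map $p\mapsto\{x\mid G(p,x)\in C\}$ with $C$ conical, under the corresponding subregularity assumptions. This includes primal–dual solution maps, where $C=\{0\}\times\operatorname{gph}N_D$. For those, (A2) is not needed and $g$ may depend on $p$.

**Example 1.** Let $l\ge2$, $\Gamma=Q^l$, $(\bar p,\bar x)=(0,0)$ and
$$H(p,x)=\big(B(p_1,x^1),\dots,B(p_l,x^l)\big)+R(p,x).$$
The group $\mathcal G=\mathcal G_0^l$ acts blockwise on $x$ and fixes $p$. The coupling $R$ is any equivariant $C^1$ map with $R(0,0)=0$ and $\nabla R(0,0)=0$. We consider two kinds of blocks.

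(a) $Q=\{(x_0,\hat x)\in\mathbb R\times\mathbb R^r\mid x_0\ge\|\hat x\|\}$, the group $\mathcal G_0=\{\pm1\}$ acts on $\hat x$, and
$$B(p,x)=(x_0-p,\,-\Delta\hat x),\qquad\Delta=\operatorname{diag}(d_1,\dots,d_r),\quad0<d_1<\dots<d_r<1.$$
The solutions of one block are $x=0$ for $p\le0$, and $x=(p,0)$ and $x=p(1,\pm e_k)/(1-d_k)$ for $p>0$. A single block with $r=1$ and $d_1=1/4$ is the example of [GO], up to a linear change of variables.

(b) $Q$ is the Löwner cone of order $r\ge2$, the group $\mathcal G_0=O(r)$ acts by conjugation, and
$$B(p,X)=(\alpha\operatorname{tr}X-p)I-X,\qquad\alpha>1.$$
The solutions are $X=c\Pi$ with $p=(\alpha k-1)c$, where $c\ge0$ and $\Pi$ is an orthogonal projector of rank $k\in\{0,\dots,r\}$.

In both cases a block has solutions for both signs of $p$. Every nonzero solution $w$ has $p\ne0$ and is strictly complementary. The tangent cone to $\operatorname{gph}N_Q$ there is a subspace $E_w$ containing $A_0w$, where $A_0(q,u)=(u,-B(q,u))$. Each $K'\in\mathcal K(K)$ is a product of such subspaces and copies of $\operatorname{gph}N_Q$, so it is solvable.

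The triples of Theorem 3 are also products, and we check (12) block by block.

- In a block still at the vertex, $A_0$ is injective. So $W$ has no component there, and all of $\mathcal G_0$ is retained. Every $\mathcal G_0$-fixed vector lies in $\operatorname{rge}A_0$.
- At a nonzero solution in (a), the map $u\mapsto A_0(0,u)$ is bijective modulo $E_w$. This is clear for $x=0$ and $x=(p,0)$. At the other solutions, a vector in its kernel satisfies $u_0=\pm u_k$, $(1-d_k)u_0=\tau x_0$ and $(\Delta-d_kI)\hat u=\tau\hat x$ for some $\tau$. This forces $\tau=0$ and $u=0$.
- At a nonzero solution in (b), take $\Pi=\operatorname{diag}(I_k,0)$. Then $V$ consists of the pairs $(q,U)$ with $U$ block diagonal. The vectors fixed by the stabilizer $O(k)\times O(r-k)$ are block diagonal too. On block diagonal matrices, $A_0(0,\cdot)$ modulo $E_w$ is the bijection $U\mapsto(U_{22},\,U_{11}-\alpha(\operatorname{tr}U)I_k)$.

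In the last two cases the component of $W$ is $\mathbb Rw$, so the stabilizer of $w$ is retained. Thus (12) holds. By Theorems 3 and 4, $S$ has the Aubin property for every admissible $R$. In case (a), Theorem 5 gives $\operatorname{lip}S(0,0)=\sqrt2/(1-d_r)$.

The criterion of [GO17] does not apply, because every nonzero critical direction that vanishes in one block is singular. To see this, note that $N_Q(x)\times T_Q(x)$ consists of regular normals to $\operatorname{gph}N_Q$ at $(sx,0)$ for all $s>0$. In (a), take
$$x=(1,e_1),\qquad\eta=\big((-1,e_1),\,(-1,-e_1/d_1)\big).$$
In (b), take a unit vector $v$ and
$$x=I-vv^T,\qquad\eta=\big(-vv^T,\ vv^T-\tfrac{\alpha}{\alpha r-1}I\big).$$
In both cases $\eta\in N_Q(x)\times T_Q(x)$ and $A_0^T\eta=(q^*,0)$ with $q^*\ne0$. △

**Example 2.** Take case (a) with $l=2$, $r=1$ and $d=d_1$. The equation $A_0^T\eta=0$ means that $\eta=((0,-dc),(0,c))$ for some $c$. Rotate $Q$ to $\mathbb R^2_+$. If $c\ne0$, one of the two coordinate pairs of $\eta$ has a positive first entry and a negative second entry. No such pair is a limiting normal to $\operatorname{gph}N_{\mathbb R_+}$. By the Mordukhovich criterion, $G-C$ is metrically regular. So $M$ is metrically subregular for every $C^1$ coupling with zero value and Jacobian at the origin, whether or not it is equivariant.

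Now change the second block to
$$\big(x_0-p_2,\ -d\hat x+\varepsilon\big),\qquad\varepsilon=\exp(-1/p_1^2),$$
with $\varepsilon=0$ at $p_1=0$. For $p_1<0$, this block has the solution $x=(\varepsilon/d)(1,1)$ at $p_2=\varepsilon/d$. At every nearby solution with the same $p_1$, the value of the block is $\mu(x_0,-\hat x)$ with a small $\mu\ge0$. Therefore
$$p_2=(1-\mu)x_0\ge(1-\mu)\hat x=\frac{(1-\mu)\varepsilon}{d-\mu}\ge\frac\varepsilon d.$$
The solution disappears when $p_2$ decreases. Such points tend to the origin as $p_1\to0$, so $S$ does not have the Aubin property.

This $H$ has the same Taylor series at the origin as the one with $R=0$, for which the Aubin property holds. Under ordinary metric subregularity, no criterion based on derivatives of the data at the reference point can therefore be both necessary and sufficient. △

## 6. Conclusion

For nondegenerate constraints in polyhedral, Lorentz and Löwner cones, stratified subregularity can replace ample parameterization in the linearization principle. Under it, the solution map and its linearization have the same limiting coderivative and the same Lipschitz modulus, and the Aubin property amounts to solvability of the iterated linearizations.

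Example 2 shows that some condition beyond metric subregularity is unavoidable. We have verified ours under transversality, under constant rank conditions for polyhedra, and under the symmetry condition (12). Further verifiable conditions for nonpolyhedral cones remain to be found.
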